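\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\tv}{\mathsf{d}}
\newcommand{\flip}{\mathcal{F}}
\newcommand{\rate}{\mathcal{R}}
\newcommand{\diss}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dive}{div}

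\title{Sharp limits on debiasing the boomerang sampler using couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbiased estimators can be obtained from a piecewise deterministic sampler by running two lagged copies until they meet. \citet{CSC} showed that the coupling time of the bouncy particle sampler has exponential tails for regular potentials growing like $|x|^\beta$, $\beta>1$, and conjectured that the analysis extends to the boomerang sampler. We determine the best tails that any coupling of the boomerang sampler can have, in fixed dimension and from a bounded, compactly supported initial density. With a constant refreshment rate, exponential tails are possible for these potentials if and only if $\beta\geq2$. For $0<\beta<2$ the optimal tail is $\exp\{-\Theta(t^{\beta/(4-\beta)})\}$, and for Student targets with $\alpha$ degrees of freedom it is $\Theta(t^{-1-\alpha/4})$. Refreshing at a rate of order $1+|x|$ replaces $4$ by $3$ in both exponents and lowers the threshold to $\beta=3/2$. No position-dependent rate lying between two powers of $1+|x|$ improves these exponents or this threshold, whatever the coupling.
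\end{abstract}

\section{Introduction}\label{sec:intro}

Piecewise deterministic Markov process (PDMP) samplers approximate expectations under a density $\pi(x)\propto\exp\{-W(x)\}$ on $\R^d$ by averaging along a trajectory, which follows a deterministic flow between random changes of velocity. As for any Markov chain Monte Carlo (MCMC) method, an average over a finite horizon is biased by the initial condition, and pooling independent runs does not reduce this bias. The estimators of \citet{GR} and \citet{JOA} remove it by coupling two copies of the chain. \citet{CSC} carried the method over to continuous time, with couplings for the bouncy particle sampler (BPS), the boomerang sampler (BS) and the coordinate sampler.

Their theory assumes that the coupling time has exponential tails. They verify this for the BPS using the results of \citet{DGM}. Since the BS mainly differs from the BPS by its flow, they conjecture in their Section~6 that the same analysis holds for it.

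The aim of this article is to find out how far this guarantee can be extended, when one is free to choose the coupling, the lag, the reference Gaussian and the refreshment rate. The flow turns out to matter a great deal. It conserves an energy, and as a result the standard BS needs a time of order at least $r^4$ to reach distance $r$, where a random walk needs $r^2$. Below we recall lagged couplings and the BS, and then discuss what is known about convergence rates.

\subsection{Unbiased estimators from lagged couplings}

Fix a lag $\Delta>0$. A \emph{$\Delta$-coupling} is any joint construction of two copies $Z^1,Z^2$ of a Markov process with the same initial law $\pi_0$. Its coupling time is
\[
\kappa=\inf\{t\geq0: Z^1_{s+\Delta}=Z^2_s\text{ for all }s\geq t\}\in[0,\infty].
\]
If the process is ergodic, $h$ is bounded and $\E[\kappa]<\infty$, then
\begin{equation}\label{eq:estimator}
h(Z^1_0)+\sum_{0\leq n<\kappa/\Delta}\big\{h(Z^1_{(n+1)\Delta})-h(Z^2_{n\Delta})\big\}
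\end{equation}
is unbiased for the stationary mean of $h$. Its variance is finite if $\E[\kappa^2]<\infty$. When many replicates run in parallel, one waits for the largest coupling time, so the whole tail of $\kappa$ matters. Assumption~2.3 of \citet{CSC} asks that $\Prob(\kappa>t)\leq Ce^{-ct}$.

\subsection{The boomerang sampler}

The BS \citep{BGKR} depends on a reference distribution $\mathcal N(x^*,\Sigma)$. Our assumptions are invariant under affine changes of variables, so we take $x^*=0$ and $\Sigma=I$ without loss of generality. Throughout, $W$ is twice continuously differentiable and $U(x)=W(x)-|x|^2/2$. The process $Z_t=(X_t,V_t)$ evolves as follows.
\begin{enumerate}
\item Between events it follows the flow $\Phi_t(x,v)=(x\cos t+v\sin t,\,-x\sin t+v\cos t)$.
\item At rate $\lambda_{\mathrm b}(x,v)=(v\cdot\nabla U(x))_+$ it bounces: $v$ is replaced by its reflection $R(x)v$ in the hyperplane orthogonal to $\nabla U(x)$.
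\item At rate $\lambda(x)$ it is refreshed: $v$ is replaced by an independent draw from $\varphi=\mathcal N(0,I)$.
\end{enumerate}
The invariant law is $\mu=\pi\otimes\varphi$. The standard BS has constant $\lambda$. We allow $\lambda$ to depend on the position, as \citet{DBD} did for the BPS on thin-tailed targets.

Both the flow and the bounces preserve the energy $|x|^2+|v|^2$. At distance $r$ from the origin, a fresh velocity can therefore carry the particle outwards by about $1/r$ at most. The next refreshment also limits this rise to about $1/\lambda$. This suggests a radial diffusivity of order
\begin{equation}\label{eq:heuristic}
\frac{\lambda}{(r+\lambda)^2}.
\end{equation}
This quantity is of order $r^{-2}$ for constant $\lambda$, and is never larger than $1/(4r)$. Our results show that \eqref{eq:heuristic} predicts the correct rates.

\subsection{Convergence rates for PDMP samplers}

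The closest results are the $L^2$ bounds of \citet{ADNR} and their subgeometric extension by \citet{ADW}. Both frameworks allow for a curved flow, but require the vector fields defining the sampler to be bounded by a multiple of $1+|\nabla W|$. For the BS this means $|x|\leq C(1+|\nabla W(x)|)$. Under their regularity conditions, \citet{ADNR} thus give exponential $L^2$ convergence when $W$ grows like $|x|^\beta$ with $\beta\geq2$, but neither work applies when $\beta<2$. \citet{DB} study the BS in infinite dimension, also through upper bounds. We know of no earlier rates for the BS on targets with tails heavier than Gaussian.

For comparison, overdamped and kinetic Langevin diffusions converge exponentially for $\beta\geq1$, at rate $\exp(-ct^{\beta/(2-\beta)})$ for $\beta<1$, and at rate $t^{-\alpha/2}$ on Student targets; see \citet{BSWW}, and \citet{BM} for lower bounds. \citet{GRW} limit how much \emph{faster} than the overdamped diffusion a non-reversible lift can be in such regimes. The BS will turn out to be \emph{slower} than the diffusion. That a sampler with short moves needs light tails to be geometrically ergodic is a classical observation \citep{JT,Kamatani}. Proposition~\ref{prop:subgaussian} below is an argument of this kind, but such arguments give neither the sharp rates nor the threshold $3/2$.

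\subsection{Organisation and contributions}

The article is organised as follows.
\begin{enumerate}
\item In Section~\ref{sec:results}, we state the optimal tails of $\kappa$ for refreshment rates of order $|x|^p$, $0\leq p\leq2$, and a lower bound for all polynomially bounded rates. We deduce exactly when the guarantee of \citet{CSC} for the BPS extends to the BS.
\item In Section~\ref{sec:lower}, we prove the lower bounds. The main estimate holds for every target. It applies the exponential weights of \citet{Agmon} and \citet{Davies} to the reversible chain of refreshment positions.
\item In Section~\ref{sec:upper}, we show that the bounds are attained, for every $\Delta>0$, by couplings which operate one window at a time.
\end{enumerate}

We write $\jx=(1+|x|^2)^{1/2}$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $d$, $W$, $\lambda$, $\Delta$ and $\pi_0$, and, in upper bounds only, on the coupling. We write $f\asymp g$ when $cg\leq f\leq Cg$. The semigroup of the BS is $P_t$, and $P=P_\Delta$. Finally, $\Pi f(x)=\int f(x,v)\varphi(\mathrm dv)$, $\|\cdot\|$ is the norm of $L^2(\mu)$, and
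\[
\tv(t)=\sup_A|\pi_0P_t(A)-\mu(A)|
\]
is the total variation distance to equilibrium, which is non-increasing in $t$.

\section{Optimal tails for the coupling time}\label{sec:results}

In this section we state our results. The lower bounds apply to all $\Delta$-couplings, Markovian or not. The upper bounds use the following class.

\begin{definition}[Windowed couplings]\label{def:windowed}
A $\Delta$-coupling is \emph{windowed} if the following holds for each $n\geq0$. Given $Z^1$ up to time $(n+1)\Delta$ and $Z^2$ up to time $n\Delta$, the next pieces of length $\Delta$ are two BS trajectories started from the current states, and they are identical if these states agree. It is \emph{minorised} if, for each compact $K\subset\R^{2d}$, the conditional probability that the two pieces end at the same point is bounded away from zero when both states are in $K$.
\end{definition}

The next two assumptions are in force throughout.

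\begin{assumption}[Initial law]\label{ass:init}
The law $\pi_0$ has a bounded density with compact support in $\R^{2d}$. We fix $M$ and $R_0$ such that $\pi_0\leq M\mu$ and $|x|^2+|v|^2\leq R_0^2$ on the support.
\end{assumption}

\begin{assumption}[Polynomially bounded refreshment]\label{ass:tempered}
The function $\lambda$ is measurable, and $c\jx^{-p}\leq\lambda(x)\leq C\jx^p$ for some $p\geq0$.
\end{assumption}

The remaining assumptions will be invoked when needed.

\begin{assumption}[Power-law refreshment]\label{ass:power}
We have $\lambda(x)\asymp\jx^p$ with $p\in[0,2]$. We then set $\theta=1+|p-1|$, so that \eqref{eq:heuristic} is of order $r^{-\theta}$.
\end{assumption}

\begin{assumption}[Tails of order $\beta$]\label{ass:beta}
For some $\beta>0$ and all large $|x|$, we have $W(x)\asymp|x|^\beta$, $|\nabla W(x)|\asymp|x|^{\beta-1}$ and $|\nabla^2W(x)|\leq C|x|^{\beta-2}$.
\end{assumption}

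\begin{assumption}[Student-like tails]\label{ass:alpha}
For some $\alpha>0$ we have $\pi(x)\asymp\jx^{-d-\alpha}$, and $\nabla W$ is bounded.
\end{assumption}

\begin{theorem}[Optimal tails]\label{thm:main}
Suppose Assumption~\ref{ass:power} holds, and let $\Delta>0$ be arbitrary. The following bounds hold for all large $t$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:beta}, let $\gamma=\beta/(2+\theta-\beta)$ if $\beta<1+\theta/2$, and $\gamma=1$ otherwise. Minorised windowed couplings exist, and each of them satisfies
\[
\Prob(\kappa>t)\leq C\exp(-ct^\gamma).
\]
If $\gamma<1$, then every $\Delta$-coupling satisfies $\Prob(\kappa>t)\geq\exp(-Ct^\gamma)$, and $-\log\tv(t)\asymp t^\gamma$.
\item[(ii)] Under Assumption~\ref{ass:alpha}, let $q=\alpha/(2+\theta)$. Every $\Delta$-coupling satisfies
\[
\Prob(\kappa>t)\geq ct^{-1-q},
\]
and some windowed coupling satisfies $\Prob(\kappa>t)\leq Ct^{-1-q}$. Moreover, $\tv(t)\asymp t^{-q}$.
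\end{enumerate}
\end{theorem}

The best power is $p=1$; see Table~\ref{tab:rates}. One might hope to do better with an anisotropic or rapidly oscillating rate, tailored to the target. The next theorem shows that this cannot improve the exponents.

\begin{theorem}[A limit for all refreshment rates]\label{thm:barrier}
Let $\lambda$ be any rate satisfying Assumption~\ref{ass:tempered}, and write $\tilde t=t(\log t)^3$. For every $\Delta$-coupling and all large $t$,
\[
\sum_{j\geq0}\Prob(\kappa>t+j\Delta)\geq\tv(t)\geq
\begin{cases}
\exp(-C\,\tilde t^{\,\beta/(3-\beta)})&\text{under Assumption~\ref{ass:beta} with }\beta<3/2,\\
c\,\tilde t^{\,-\alpha/3}&\text{under Assumption~\ref{ass:alpha}.}
\end{cases}
\]
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Refreshment rate&Exponential tails&Below the threshold&Student-like targets\\
\midrule
$\lambda\asymp1$&$\beta\geq2$&$\exp\{-\Theta(t^{\beta/(4-\beta)})\}$&$\Theta(t^{-1-\alpha/4})$\\
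$\lambda\asymp\jx$&$\beta\geq3/2$&$\exp\{-\Theta(t^{\beta/(3-\beta)})\}$&$\Theta(t^{-1-\alpha/3})$\\
\bottomrule
\end{tabular}
\caption{The smallest possible $\Prob(\kappa>t)$ for the boomerang sampler, from Theorem~\ref{thm:main}.}
\label{tab:rates}
\end{table}

We can now answer the question of \citet{CSC}. Their Proposition~3.1 concerns positive potentials tending to infinity such that, for some $\varsigma\in(0,1)$ and all large $|x|$,
\begin{equation}\label{eq:csc}
|\nabla W|\asymp W^{1-\varsigma},\qquad|\nabla^2W|\leq CW^{1-2\varsigma}.
\end{equation}
It gives exponential tails for the BPS, for every such $\varsigma$, when $\Delta$ is large enough.

\begin{corollary}\label{cor:conjecture}
Let $W>0$ tend to infinity and satisfy \eqref{eq:csc}, and let $\Delta>0$. With a constant refreshment rate, the BS has a $\Delta$-coupling with exponential tails if and only if $\varsigma\leq1/2$. It has one for some rate satisfying Assumption~\ref{ass:tempered} if and only if $\varsigma\leq2/3$.
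\end{corollary}

\begin{proof}
Outside a ball we have $|\nabla W^\varsigma|\asymp1$, so $W^\varsigma\leq C\jx$. The steepest descent curve of the positive function $W^\varsigma$ from $x$ enters this ball within length $CW^\varsigma(x)$, so $W^\varsigma\geq c|x|$ for large $|x|$. Hence Assumption~\ref{ass:beta} holds with $\beta=1/\varsigma$, and the two theorems apply.
\end{proof}

For instance, the log-concave target with $W(x)=\jx^{5/4}$ is covered by the guarantee for the BPS. No choice of reference Gaussian, lag, coupling or polynomially bounded rate gives the same guarantee for the BS.

\begin{remark}[Validity of the estimators]
Exponential tails are not necessary for debiasing \citep{MDDJ}. In Theorem~\ref{thm:main}(i), minorised windowed couplings have all moments for every $\beta>0$, so \eqref{eq:estimator} is unbiased with finite variance for bounded $h$. On Student targets with constant $\lambda$, a coupling with $\E[\kappa^2]<\infty$ exists if and only if $\alpha>4$.
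\end{remark}

We will use the following facts, which are of a standard kind. Part (b) is the skew detailed balance property \citep[see][]{AL}, and part (d) is the bound of \citet{BJV}. Since $\lambda$ may be unbounded, we give proofs in Appendix~\ref{app:basic}. Let $\flip f(x,v)=f(x,-v)$, and let $P^0_t$ be the semigroup of the BS killed at its first refreshment.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] From any starting point, the BS has finitely many events in finite time.
\item[(b)] The adjoints of $P_t$ and $P_t^0$ with respect to $\mu$ are $\flip P_t\flip$ and $\flip P^0_t\flip$. In particular $\mu$ is invariant.
\item[(c)] For every ball $K\subset\R^{2d}$ there is $\varepsilon_K\in(0,1)$ such that $P(z,\cdot)\geq\varepsilon_K\,\mu(\cdot\mid K)$ for all $z\in K$.
\item[(d)] Every $\Delta$-coupling satisfies $\tv(t)\leq\sum_{j\geq0}\Prob(\kappa>t+j\Delta)$.
\end{enumerate}
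\end{lemma}

\begin{remark}[Examples of minorised couplings]\label{rem:examples}
Couple $P(z,\cdot)$ and $P(z',\cdot)$ maximally in each window, and fill in the paths given their endpoints. By part (c), this windowed coupling is minorised. For constant $\lambda$, so is the basic construction of \citet[Section~3.3]{CSC}, for every $\Delta>0$. It succeeds if two shared refreshments occur before any bounce and the first one matches the positions at the second. From a compact set, this has probability bounded away from zero.
\end{remark}

\section{Bounding the coupling time from below}\label{sec:lower}

We first give a short argument which counts refreshments. We then use reversibility to obtain the sharp bounds. Let $T_1<T_2<\cdots$ be the refreshment times and $\xi_1,\xi_2,\ldots$ the refreshed velocities. We call the path between two consecutive refreshments a \emph{segment}.

\subsection{Counting refreshments}

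\begin{proposition}\label{prop:subgaussian}
For any target and any $\Delta$-coupling, let $N$ be the number of refreshments of $Z^1$ up to time $\kappa+\Delta$. If $\E[\kappa^2]<\infty$ and $N$ has exponential tails, then $\pi(|x|>r)\leq Ce^{-cr^2}$. In particular, this conclusion holds if $\lambda$ is bounded and $\kappa$ has exponential tails.
\end{proposition}

\begin{proof}
Conservation of energy gives $\sup_{s\leq\kappa+\Delta}|X^1_s|^2\leq R_0^2+\sum_{j\leq N}|\xi_j|^2$. Let $r>R_0$ and $n=\lfloor r^2/(4d)\rfloor$. By Chernoff's bound, the event $B$ that this supremum exceeds $r^2$ satisfies
\[
\Prob(B)\leq\Prob(N>n)+2^{nd/2}e^{-(r^2-R_0^2)/4}\leq Ce^{-cr^2}.
\]
By Lemma~\ref{lem:basic}(d), $\tv(t)\to0$, so \eqref{eq:estimator} is unbiased for $h=\ind\{|x|>r\}$. It is at most $(\kappa/\Delta+1)\ind_B$, and the Cauchy--Schwarz inequality gives the first claim.

If $\lambda\leq\bar\lambda$, then $\Prob(N>n)$ is at most $\Prob(\kappa+\Delta>n/(2\bar\lambda))$ plus the probability that a Poisson variable of mean $n/2$ exceeds $n$. This gives the second claim.
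\end{proof}

\subsection{The chain of refreshment positions}

Let $\E_x$ refer to a segment started from $(x,\xi)$ with $\xi\sim\varphi$, and let $T$ be its duration. The variable $\mathcal E=\int_0^T\lambda(X_s)\dd s$ is standard exponential and independent of $\xi$. For $\sigma\in(0,1]$, define
\[
\mathcal Kg(x)=\E_x[e^{-\sigma T}g(X_T)],\qquad\delta(x)=1-\mathcal K1(x),\qquad\bar T(x)=\E_x[T\wedge1].
\]
We have $\mathcal Kg=\int_0^\infty e^{-\sigma s}\,\Pi P_s^0(\lambda g)\dd s$. Lemma~\ref{lem:basic}(b) therefore shows that the measure
\[
\Gamma(\mathrm dx,\mathrm dy)=\lambda(x)\pi(\mathrm dx)\,\mathcal K(x,\mathrm dy)
\]
is symmetric. If $r\geq1$, $|x|\leq r$ and $|\xi|\leq1$, the segment stays in the ball of radius $2r$, so that $T\geq cr^{-p}\mathcal E$. Using also $1-e^{-u}\geq u/2$ on $[0,1]$, we get
\begin{equation}\label{eq:delta}
\delta(x)\geq\sigma\bar T(x)/2\quad\text{for all }x,\qquad\bar T(x)\geq cr^{-p}\quad\text{for }|x|\leq r.
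\end{equation}

We measure progress towards the annulus $A_r=\{r/2\leq|x|\leq r\}$ by
\[
\chi(x)=\min\{(|x|-r/4)_+,\,r/4\},\qquad Y=\big(\chi(X_T)-\chi(x)\big)_+.
\]
How far a segment can fall depends on the target. How far it can rise does not, and by the symmetry of $\Gamma$ it will be enough to control the rise $Y$.

\begin{lemma}[Rise of a segment]\label{lem:rise}
For all large $r$, all $a\in[0,r/\log r]$ and all $x$,
\begin{equation}\label{eq:rise}
\E_x[Y^2e^{2aY}]\leq D(r)\,\bar T(x),
\end{equation}
where $D(r)=C(\log r)^{3/2}/r$. Under Assumption~\ref{ass:power} we have $\E_x[Y^2e^{2aY}]\leq Cr^{-p-\theta}$, and \eqref{eq:rise} holds with $D(r)=Cr^{-\theta}$.
\end{lemma}

\begin{proof}
We may assume $|x|<r/2$, as otherwise $Y=0$. Let $r_0=\max(|x|,r/4)$, so that $Y\leq(|X_T|-r_0)_+$. Conservation of energy gives $|X_T|^2-r_0^2\leq|\xi|^2$. It also gives $|V_s|\leq|\xi|$ whenever $|X_s|\geq r_0$. Let $T'\leq T$ be the time the segment spends in $\{|x|\geq r/4\}$. Looking at the path after its last visit to radius $r_0$, we find
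\begin{equation}\label{eq:pathwise}
Y\leq\min\{2|\xi|^2/r,\ |\xi|T'\}.
\end{equation}
In particular $2aY\leq4|\xi|^2/\log r\leq|\xi|^2/4$ for large $r$.

Under Assumption~\ref{ass:power}, $T'\leq Cr^{-p}\mathcal E$. Then \eqref{eq:pathwise} gives $\E_x[Y^2e^{2aY}]\leq C\min(r^{-2},r^{-2p})=Cr^{-p-\theta}$, and \eqref{eq:delta} gives \eqref{eq:rise}.

In general, let $L^2=8(p+1)\log r$. On $\{|\xi|\leq L\}$ we have $e^{2aY}\leq C$. On the same event, \eqref{eq:pathwise} gives both $Y^2\leq2L^3T/r$ and $Y^2\leq4L^4/r^2\leq2L^3/r$. This event thus contributes at most $CL^3\bar T(x)/r$. Its complement contributes at most
\[
e^{-L^2/8}\,\E\big[|\xi|^4e^{3|\xi|^2/8}\big]\leq Cr^{-p-1}\leq C\bar T(x)/r.\qedhere
\]
\end{proof}

Now start the BS from $\pi_0$. Let $g$ be the density with respect to $\pi$ of the probability measure $\int_0^\infty\sigma e^{-\sigma s}\Prob(X_s\in\cdot)\dd s$. Since $\pi_0P_s\leq M\mu$, we have $g\leq M$. Since refreshments occur at rate $\lambda(X_s)$,
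\[
g(x)\lambda(x)\pi(\mathrm dx)=\sum_{n\geq1}\sigma\,\E[e^{-\sigma T_n};X_{T_n}\in\mathrm dx].
\]
Let $b$ be the density of the first term with respect to $\lambda\pi$. It vanishes for $|x|>R_0$, and $\int b\lambda\dd\pi\leq\sigma$. By the Markov property and the symmetry of $\Gamma$, the $n$th term has density $\mathcal K^{n-1}b$. The partial sums $g_n=\sum_{k<n}\mathcal K^kb$ therefore satisfy
\begin{equation}\label{eq:resolvent}
g_n\uparrow g\leq M,\qquad g_n\in L^2(\lambda\pi),\qquad g_n\leq b+\mathcal Kg_n.
\end{equation}
We also record that
\begin{equation}\label{eq:average}
\frac1t\int_t^{2t}\Prob(X_s\in A_r)\dd s\leq\frac{e^{2\sigma t}}{\sigma t}\int_{A_r}g\dd\pi.
\end{equation}

\subsection{Reaching the tails}

The following estimate is in the spirit of the Carne--Varopoulos bound \citep{Carne}. It makes no assumption on the shape of the target.

\begin{proposition}\label{prop:escape}
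Let $D(r)$ be as in Lemma~\ref{lem:rise}. If $r$ is large and
\begin{equation}\label{eq:ell}
1\leq\ell\leq\min\Big\{t,\ \frac{r^2}{576\,tD(r)},\ \frac{r^2}{12\log r}\Big\},
\end{equation}
then $t^{-1}\int_t^{2t}\Prob(X_s\in A_r)\dd s\leq Cr^pe^{-\ell}$.
\end{proposition}

\begin{proof}
Take $\sigma=\ell/t$ and $a=12\ell/r$. By \eqref{eq:ell}, we have $\sigma\leq1$, $a\leq r/\log r$ and $a^2D(r)\leq\sigma/4$. Put $u=e^{a\chi}g_n$. Multiply the last inequality of \eqref{eq:resolvent} by $e^{2a\chi}g_n$ and integrate against $\lambda\pi$. As $\chi$ vanishes on the support of $b$ and $\Gamma$ is symmetric,
\begin{equation}\label{eq:agmon}
\int u^2\lambda\dd\pi\leq M\sigma+\int u(x)u(y)\cosh\{a\chi(y)-a\chi(x)\}\,\Gamma(\mathrm dx,\mathrm dy).
\end{equation}
Let $k(x,y)=\cosh\{a(\chi(y)-\chi(x))_+\}$. The hyperbolic cosine in \eqref{eq:agmon} equals $k(x,y)k(y,x)$. By the Cauchy--Schwarz inequality and symmetry, the last integral is at most
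\[
\int u(x)^2k(x,y)^2\,\Gamma(\mathrm dx,\mathrm dy)\leq\int u(x)^2\big\{1-\delta(x)+\E_x[\sinh^2(aY)]\big\}\lambda(x)\pi(\mathrm dx).
\]
Since $\sinh y\leq ye^y$ for $y\geq0$, Lemma~\ref{lem:rise} and \eqref{eq:delta} give $\E_x[\sinh^2(aY)]\leq\sigma\bar T(x)/4\leq\delta(x)/2$. Hence $\int u^2\delta\lambda\dd\pi\leq2M\sigma$. Letting $n\to\infty$ and using \eqref{eq:delta} again,
\[
\int e^{2a\chi}g^2\,\bar T\lambda\dd\pi\leq4M.
\]
On $A_r$ we have $a\chi=3\ell$ and $\bar T\lambda\geq cr^{-2p}$. Therefore $\int_{A_r}g\dd\pi\leq Cr^pe^{-3\ell}$, and we conclude by \eqref{eq:average}.
\end{proof}

For polynomial tails, Proposition~\ref{prop:escape} would lose a logarithm. The following variant avoids this.

\begin{proposition}\label{prop:escape-poly}
Under Assumptions~\ref{ass:power} and~\ref{ass:alpha}, for $t\geq1$ and large $r$,
\[
\frac1t\int_t^{2t}\Prob(X_s\in A_r)\dd s\leq C\,(tr^{-2-\theta})^{1/2}\,\pi(A_r).
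\]
\end{proposition}

\begin{proof}
Take $\sigma=1/t$ and multiply the last inequality of \eqref{eq:resolvent} by $\chi^2g_n$. The term in $b$ vanishes, and symmetry gives
\begin{align*}
\int\chi^2g_n^2\lambda\dd\pi
&\leq\int\Big\{\chi(x)\chi(y)+\tfrac12\big(\chi(y)-\chi(x)\big)^2\Big\}g_n(x)g_n(y)\,\Gamma(\mathrm dx,\mathrm dy)\\
&\leq\int\chi^2g_n^2(1-\delta)\lambda\dd\pi+M^2\int\E_x[Y^2]\lambda(x)\pi(\mathrm dx).
\end{align*}
By Lemma~\ref{lem:rise}, the region $r/8\leq|x|\leq r/2$ contributes at most $Cr^{-\theta}\pi(|x|\geq r/8)$ to the last integral. If $|x|<r/8$, then $Y>0$ forces $|\xi|^2\geq3r^2/64$, so this region contributes at most $Ce^{-cr^2}$. Both $\pi(|x|\geq r/8)$ and $\pi(A_r)$ are of order $r^{-\alpha}$. Letting $n\to\infty$, we obtain
\[
\int\chi^2g^2\delta\lambda\dd\pi\leq Cr^{-\theta}\pi(A_r).
\]
On $A_r$ we have $\chi=r/4$ and $\delta\lambda\geq c/t$, by \eqref{eq:delta}. Thus $\int_{A_r}g^2\dd\pi\leq Ctr^{-2-\theta}\pi(A_r)$. The Cauchy--Schwarz inequality and \eqref{eq:average} finish the proof.
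\end{proof}

If the time average in either proposition is at most $\pi(A_r)/2$, then
\begin{equation}\label{eq:deficit}
\tv(t)\geq\frac1t\int_t^{2t}\tv(s)\dd s\geq\pi(A_r)/2.
\end{equation}
It remains to choose $r$. Under Assumption~\ref{ass:beta}, we fix $C_1$ such that $\pi(A_r)\geq\exp(-C_1r^\beta)$ for large $r$.

\begin{corollary}\label{cor:tv}
Suppose Assumption~\ref{ass:power} holds and $t$ is large. Under Assumption~\ref{ass:beta} with $\gamma<1$, we have $\tv(t)\geq\exp(-Ct^\gamma)$. Under Assumption~\ref{ass:alpha}, we have $\tv(t)\geq ct^{-q}$.
\end{corollary}

\begin{proof}
In the first case, take $r=Lt^{1/(2+\theta-\beta)}$ and $\ell=2C_1r^\beta$ in Proposition~\ref{prop:escape}, with $D(r)=Cr^{-\theta}$. The first upper bound in \eqref{eq:ell} holds because $\gamma<1$, the second if the constant $L$ is large, and the third because $\beta<2$. Also $Cr^pe^{-\ell}\leq\pi(A_r)/2$, so \eqref{eq:deficit} applies. In the second case, take $r=Lt^{1/(2+\theta)}$ with $L$ large in Proposition~\ref{prop:escape-poly}.
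\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
The first inequality is Lemma~\ref{lem:basic}(d). For the second, use Proposition~\ref{prop:escape} with $D(r)=C(\log r)^{3/2}/r$. Under Assumption~\ref{ass:beta}, take $r=\tilde t^{\,1/(3-\beta)}$ and $\ell=2C_1r^\beta$. Here $\ell=o(t)$ because $\beta<3/2$. Under Assumption~\ref{ass:alpha}, take $r=\tilde t^{\,1/3}$ and $\ell=(p+\alpha+1)\log r$. In both cases $\ell tD(r)/r^2\to0$, so \eqref{eq:ell} holds for large $t$. In both cases $r^pe^{-\ell}=o(\pi(A_r))$, so \eqref{eq:deficit} applies.
\end{proof}

\section{Attaining the lower bounds}\label{sec:upper}

In this section, Assumption~\ref{ass:power} holds together with Assumption~\ref{ass:beta} or~\ref{ass:alpha}. We treat both cases at once by setting $\beta=0$ under Assumption~\ref{ass:alpha}, and
\[
\nu=(2+\theta-2\beta)_+,\qquad
\rate(n)=\begin{cases}\exp(-cn^\gamma)&\text{if }\beta>0,\\ n^{-q}&\text{if }\beta=0.\end{cases}
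\]
Thus $\gamma=\beta/(\nu+\beta)$ and $q=\alpha/\nu$. The constant $c$ in $\rate$ may decrease from line to line.

The plan is to show that one copy of the BS spends two thirds of its time in a fixed ball, except on an event of probability $O(\rate(n))$. Two copies must then often be in that ball together, however they are coupled.

\subsection{A weak Poincar\'e inequality for one window}

Write $\diss(f)=\|f\|^2-\|Pf\|^2$. Our analytic input is the following weak Poincar\'e inequality, in the sense of \citet{RW}.

\begin{proposition}\label{prop:wpi}
For all measurable $f\colon\R^{2d}\to[0,1]$ and all $r\geq1$,
\[
\Var_\mu(f)\leq Cr^\nu\diss(f)+\pi(|x|>r).
\]
\end{proposition}

The proof is in Appendix~\ref{app:wpi}. It compares the BS with a diffusion whose diffusivity, when $\beta\leq2$, is given by \eqref{eq:heuristic}.

\subsection{Time spent in a ball}

\begin{lemma}\label{lem:occupation}
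There is a ball $K\subset\R^{2d}$ such that the stationary BS satisfies
\[
\Prob_\mu\big(\#\{0\leq k<n:Z_{k\Delta}\notin K\}>n/3\big)\leq C\rate(n).
\]
\end{lemma}

\begin{proof}
Let $K_0$ be the unit ball, $\eta=\mu(\cdot\mid K_0)$ and $\varepsilon=\varepsilon_{K_0}$. We split the chain $(Z_{k\Delta})$ as in \citet{Nummelin}: from a state in $K_0$, with probability $\varepsilon$, the next state is drawn from $\eta$. Let $\tau\geq1$ be the index of the first state so drawn. Then $\Prob_z(\tau>n)=\tilde P^n1(z)$, where $\tilde Pf=Pf-\varepsilon\eta(f)\ind_{K_0}$.

\emph{Step 1: the tail of $\tau$.} Let $0\leq f\leq1$. Since $Pf\geq\varepsilon\eta(f)$ on $K_0$,
\[
\|f\|^2-\|\tilde Pf\|^2\geq\diss(f)+\varepsilon^2\mu(K_0)\eta(f)^2.
\]
Moreover $|\mu(f)-\eta(f)|^2\leq\Var_\mu(f)/\mu(K_0)$, so $\|f\|^2\leq C\Var_\mu(f)+2\eta(f)^2$. Proposition~\ref{prop:wpi} now gives
\[
\|f\|^2\leq Cr^\nu\big(\|f\|^2-\|\tilde Pf\|^2\big)+C\pi(|x|>r).
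\]
Iterating, the non-increasing sequence $a_n=\|\tilde P^n1\|^2$ satisfies
\[
a_{2n}\leq\exp(-cnr^{-\nu})\,a_n+C\pi(|x|>r),\qquad r\geq1.
\]
If $\beta>0$, then $\pi(|x|>r)\leq Ce^{-cr^\beta}$, and we take $r=n^{1/(\nu+\beta)}$. If $\beta=0$, we take $r^\nu=n/L$ with $L$ a large constant, which gives $a_{2n}\leq2^{-q-1}a_n+Cn^{-q}$ for $n\geq L$. In both cases $a_n\leq C\rate(n)$.

The adjoint of $\tilde P$ is $\flip\tilde P\flip$, so $\mu\tilde P^{2n}1=\int(\flip\tilde P^n1)(\tilde P^n1)\dd\mu\leq a_n$. Hence $\Prob_\mu(\tau>n)\leq C\rate(n)$. Next, $\mu\tilde P=\mu-\varepsilon\mu(K_0)\eta$. By telescoping, $\sum_{k\geq n}\Prob_\eta(\tau>k)\leq C\Prob_\mu(\tau>n)$. As the terms are non-increasing,
\begin{equation}\label{eq:cycle}
\Prob_\eta(\tau>n)\leq C\rate(n)/n.
\end{equation}

\emph{Step 2: summing over cycles.} The draws from $\eta$ cut the chain into independent, identically distributed cycles. Their lengths obey \eqref{eq:cycle}, and so have finite mean. Let $N_j$ be the number of states of the $j$th cycle outside $K$. By dominated convergence, we can choose $K$ so that $\E[N_1]\leq1/12$. The count in the statement is at most $\tau+N_1+\cdots+N_n$, so it remains to bound the probability that $N_1+\cdots+N_n>n/6$.

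We use truncation, as in \citet{Nagaev}. For $h,y>0$, the inequality $e^u\leq1+ue^u$ gives
\[
\Prob(N_1+\cdots+N_n>n/6)\leq n\Prob(N_1>y)+\exp\big\{-hn\big(\tfrac16-\E[N_1e^{hN_1};N_1\leq y]\big)\big\}.
\]
If $\beta>0$, take $y=n$ and $h=h_0n^{\gamma-1}$. Then $hN_1\leq h_0N_1^\gamma$ on $\{N_1\leq y\}$, so the expectation is at most $1/8$ for a small constant $h_0$. If $\beta=0$, take $y=n/100$ and $h=24q(\log n)/n$. For large $n$ we have $e^{hu}\leq2u^{q/2}$ on $[1,y]$, since $hu-(q/2)\log u$ is convex and the inequality holds at both ends. The expectation then tends to $\E[N_1]$ by dominated convergence, and is eventually at most $1/8$. In both cases the right-hand side is at most $n\Prob(N_1>y)+e^{-hn/24}\leq C\rate(n)$.
\end{proof}

\subsection{Coupling the two copies}

\begin{proposition}\label{prop:coupling}
Every minorised windowed coupling satisfies $\Prob(\kappa>n\Delta)\leq C\rate(n)$. Moreover, some windowed coupling satisfies $\Prob(\kappa>n\Delta)\leq C\rate(n)/n$.
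\end{proposition}

\begin{proof}
Enlarge the ball $K$ of Lemma~\ref{lem:occupation} so that it contains the support of $\pi_0$. The chains $(Z^1_{(k+1)\Delta})_k$ and $(Z^2_{k\Delta})_k$ have kernel $P$, and their initial laws are at most $M\mu$. Outside an event of probability $C\rate(n)$, they are therefore both in $K$ for at least $n/3$ indices $k<n$. At each such index they meet at the next step with conditional probability at least some $\varepsilon>0$. Hence
\[
\Prob(\kappa>n\Delta)\leq C\rate(n)+(1-\varepsilon)^{n/3}\leq C\rate(n).
\]

For the second claim, now let $\eta=\mu(\cdot\mid K)$ and $\varepsilon=\varepsilon_K$. Run the two chains independently, each split on $K$. The first time both are due to draw from $\eta$ at the same step, give them the same draw. Keep them together once they have met, and fill in the paths given their endpoints. This is a windowed coupling, and $\Prob(\kappa>n\Delta)\leq\zeta Q^n1$, where
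\[
\zeta=\pi_0P\otimes\pi_0,\qquad Q((z,z'),\cdot)=P(z,\cdot)\otimes P(z',\cdot)-\varepsilon^2\ind_K(z)\ind_K(z')\,\eta^{\otimes2}.
\]
The argument of the first paragraph, applied to two independent stationary chains, gives $\mu^{\otimes2}Q^n1\leq C\rate(n)$.

Since $\mu^{\otimes2}Q=\mu^{\otimes2}-\varepsilon^2\mu(K)^2\eta^{\otimes2}$, telescoping gives $\sum_{k\geq0}\eta^{\otimes2}Q^k\leq C\mu^{\otimes2}$. We also have $\pi_0\leq M\eta$ and $\eta\leq\varepsilon^{-1}\eta P$, so that
\[
\zeta\leq C(\eta P)^{\otimes2}=C\big(\eta^{\otimes2}Q+\varepsilon^2\eta^{\otimes2}\big).
\]
Consequently $\sum_{k\geq n}\zeta Q^k1\leq C\mu^{\otimes2}Q^n1\leq C\rate(n)$. The terms are non-increasing, so $\zeta Q^{2n}1\leq C\rate(n)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds on $\Prob(\kappa>t)$ follow from Proposition~\ref{prop:coupling}, and existence from Remark~\ref{rem:examples}. With Lemma~\ref{lem:basic}(d) they give $\tv(t)\leq C\rate(t)$. Corollary~\ref{cor:tv} gives the matching lower bounds on $\tv(t)$.

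Suppose now that $\gamma<1$, or that Assumption~\ref{ass:alpha} holds. By these two-sided bounds, there is a constant $L$ such that $\tv(t+n\Delta)\leq\tv(t)/2$ for $n=\lceil Lt\rceil$ and all large $t$. For any $\Delta$-coupling, the laws $\pi_0P_{s+\Delta}$ and $\pi_0P_s$ are within $\Prob(\kappa>s)$ of each other in total variation. Therefore
\[
\tv(t)/2\leq\tv(t)-\tv(t+n\Delta)\leq\sum_{j<n}\Prob(\kappa>t+j\Delta)\leq n\,\Prob(\kappa>t).
\]
Thus $\Prob(\kappa>t)\geq c\,\tv(t)/t$, which gives the remaining lower bounds.
\end{proof}

\section{Discussion}

We have identified the best possible tails for lagged couplings of the boomerang sampler on two standard classes of targets. On the first class, the exponent is attained by every minorised windowed coupling. Refining the basic construction of \citet{CSC} can therefore improve the constants but not the exponent. We close with some comments on the scope of these results.

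\paragraph{Process time and computing time.}
A rate $\lambda\asymp\jx$ restores exponential tails in process time for $3/2\leq\beta<2$. By Proposition~\ref{prop:subgaussian}, the number of refreshments before coupling still cannot have exponential tails on these targets. Escaping this obstruction requires a change to the dynamics or to the target, for instance by a change of variables \citep{DBD}. See also \citet{MN} for a tempered BPS designed for heavy tails.

\paragraph{Polynomial tails.}
The coupling attaining $t^{-1-q}$ relies on splitting, and is not meant to be implemented. For a general minorised windowed coupling we have only proved the bound $t^{-q}$.

\paragraph{Other refreshment mechanisms.}
Theorem~\ref{thm:barrier} covers full refreshments at a polynomially bounded, position-dependent rate. We do not know whether its logarithmic factor is needed. We have not treated partial or velocity-dependent refreshments.

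\paragraph{Dimension.}
All our statements are for a fixed target, and we have not tracked how the constants depend on $d$. They are compatible with the good behaviour that \citet{CSC} observe when the target is close to the reference Gaussian.

\appendix

\section{Basic properties of the sampler}\label{app:basic}

In this section we prove Lemma~\ref{lem:basic}.

\paragraph{(a) Non-explosion.}
The energy is constant on a segment, so the rates are bounded there and each segment has finitely many bounces. Suppose that $T_n\uparrow T_\infty<\infty$. On the $n$th segment, the speed is at most $|\xi_n|$ whenever $|X_s|\geq|X_{T_n}|$. Hence
\[
\sup_{s\leq T_{n+1}}|X_s|\leq|X_0|+T_\infty\max(|V_0|,|\xi_1|,\ldots,|\xi_n|),
\]
which is almost surely $O(\sqrt{\log n})$. The variables $\mathcal E_n=\int_{T_n}^{T_{n+1}}\lambda(X_s)\dd s$ are independent and standard exponential. By Assumption~\ref{ass:tempered}, they would satisfy $\sum_{n\geq2}\mathcal E_n(\log n)^{-p/2}<\infty$. This event has probability zero.

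\paragraph{(b) Adjoints.}
Define
\[
S_tf(z)=\exp\Big\{-\int_0^t(\lambda_{\mathrm b}+\lambda)(\Phi_sz)\dd s\Big\}f(\Phi_tz),\qquad
J_{\mathrm b}f(x,v)=\lambda_{\mathrm b}(x,v)f(x,R(x)v),\qquad J_{\mathrm r}f=\lambda\Pi f.
\]
The flow preserves Lebesgue measure and the energy, and is reversed by $v\mapsto-v$. Along it, $-\log\mu$ has derivative $v\cdot\nabla U=\lambda_{\mathrm b}-\flip\lambda_{\mathrm b}$. Therefore
\[
\mu(z)\exp\Big\{-\int_0^t\lambda_{\mathrm b}(\Phi_sz)\dd s\Big\}=\mu(\Phi_tz)\exp\Big\{-\int_0^t\flip\lambda_{\mathrm b}(\Phi_sz)\dd s\Big\},
\]
and a change of variables gives $S_t^*=\flip S_t\flip$ on non-negative functions. The substitution $v\mapsto R(x)v$ gives $J_{\mathrm b}^*=\flip J_{\mathrm b}\flip$, and clearly $J_{\mathrm r}^*=J_{\mathrm r}=\flip J_{\mathrm r}\flip$.

Decomposing over the number of events, $P_t$ is the sum over $n$ of the integrals of $S_{t_0}JS_{t_1}\cdots JS_{t_n}$ over $t_0+\cdots+t_n=t$, with $J=J_{\mathrm b}+J_{\mathrm r}$. The same holds for $P^0_t$ with $J=J_{\mathrm b}$. Taking adjoints term by term proves the claim. Invariance follows from $P_t1=1$.

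\paragraph{(c) Minorisation.}
Let $s=\min(\Delta,1)/3$. Consider paths from $z\in K$ with no bounce and exactly two refreshments in $[0,\Delta]$, at times $t_1\in(0,s)$ and $t_2\in(2s,3s)$. If $x_1$ is the position at time $t_1$, then
\[
Z_\Delta=\Phi_{\Delta-t_2}\big(x_1\cos(t_2-t_1)+\xi_1\sin(t_2-t_1),\ \xi_2\big).
\]
This is an affine bijection of $(\xi_1,\xi_2)$, and $\sin(t_2-t_1)\in[\sin s,1]$. The paths of this form which end in $K$ stay in a fixed compact set. On that set, $\lambda_{\mathrm b}+\lambda$ is bounded above, while $\lambda$ and the density of $\varphi$ are bounded below. So $P(z,\cdot)$ dominates a constant multiple of Lebesgue measure on $K$, uniformly in $z\in K$.

\paragraph{(d) The coupling inequality.}
The laws $\pi_0P_{t+(j+1)\Delta}$ and $\pi_0P_{t+j\Delta}$ are within $\Prob(\kappa>t+j\Delta)$ of each other in total variation. If the sum of these probabilities is finite, the laws converge to a $P$-invariant probability measure. By (c), $P$ is $\mu$-irreducible, so this limit is $\mu$. The triangle inequality concludes. \qed

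\section{Proof of the weak Poincar\'e inequality}\label{app:wpi}

In this section we prove Proposition~\ref{prop:wpi}. We follow the space-time approach to hypocoercivity of \citet{AAMN}, weighted versions of which were developed by \citet{DHHM} and \citet{BSWW}. We apply it on boxes whose size is the inverse of
\[
m(x)=\jx^{\max(1,\,p,\,\beta-1)}.
\]
Note that $|x|+|\nabla W|+|\nabla U|+\lambda\leq Cm$.

We use one external result, the Ne\v{c}as inequality \citep[Chapter~I, Section~2]{GiRa}. On the unit cube, every $\rho\in L^2$ with mean zero satisfies $\|\rho\|_{L^2}\leq C\|\nabla\rho\|_{H^{-1}}$. By scaling, it has the following consequence. Let $B$ be a box whose sides are all comparable to $h$, and suppose that $\nabla\rho=\dive F_1+F_0$ in the sense of distributions on $B$. If $\rho_B$ is the mean of $\rho$ on $B$, then
\begin{equation}\label{eq:necas}
\int_B(\rho-\rho_B)^2\leq C\int_B\big(|F_1|^2+h^2|F_0|^2\big).
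\end{equation}

Let $f_t=P_tf$ and $\Omega=(0,\Delta)\times\R^d$. Set
\[
\rho(t,x)=\Pi f_t(x),\qquad f^\perp=f_t-\rho,\qquad e(t,x)^2=\Pi[(f^\perp)^2].
\]

\paragraph{Step 1: dissipation.}
For the stationary BS, $s\mapsto f_{\Delta-s}(Z_s)$ is a bounded martingale on $[0,\Delta]$. Its total increment has variance $\diss(f)$. Conditioning on the first event shows that $s\mapsto f_{\Delta-s}(\Phi_sz)$ is continuous, so the martingale jumps by $f_{\Delta-s}(Z_s)-f_{\Delta-s}(Z_{s-})$ at an event. The variance is at least the expected sum of the squared jumps at refreshments. Hence
\begin{equation}\label{eq:dissipation}
2\int_\Omega e^2\lambda\dd\pi\dd t\leq\diss(f).
\end{equation}

\paragraph{Step 2: moment equations.}
Let $\psi\in C_c^1(\R^{2d})$. By Lemma~\ref{lem:basic}(b) and Dynkin's formula, $t\mapsto\int f_t\psi\dd\mu$ has weak derivative $\int f_t\,\mathcal L^*\psi\dd\mu$, where
\[
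\mathcal L^*\psi=-v\cdot\nabla_x\psi+x\cdot\nabla_v\psi+(-v\cdot\nabla U)_+\{\psi(x,R(x)v)-\psi\}+\lambda(\Pi\psi-\psi).
\]
By a cut-off in $v$ and dominated convergence, we may take $\psi=\phi(x)$ and $\psi=\phi(x)v_i$ with $\phi\in C^1_c(\R^d)$. We have $\mathcal L^*\phi=-v\cdot\nabla\phi$ and $\mathcal L^*(\phi v)=-(v\cdot\nabla\phi)v+\phi\,\mathsf k$, where
\[
\mathsf k(x,v)=x+2(-v\cdot\mathsf n)_+^2\,\nabla U-\lambda v.
\]
Here $\mathsf n=\nabla U/|\nabla U|$, and the middle term is zero where $\nabla U=0$. Note that $\Pi\mathsf k=x+\nabla U=\nabla W$ and $\Pi|\mathsf k|^2\leq Cm^2$.

Let $\mathsf j=\Pi(vf^\perp)$ and $\mathsf S=\Pi(vv^\top f^\perp)$. The two choices of $\psi$ give, in the sense of distributions on $\Omega$,
\[
\partial_t\rho=\dive_x\mathsf j-\mathsf j\cdot\nabla W,\qquad
\nabla_x\rho=\partial_t\mathsf j-\dive_x\mathsf S+\mathsf S\nabla W-\Pi(\mathsf kf^\perp).
\]
By the Cauchy--Schwarz inequality in $v$, it follows that
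\begin{equation}\label{eq:moments}
\nabla_{t,x}\rho=\dive_{t,x}F_1+F_0,\qquad|F_1|\leq Ce,\quad|F_0|\leq Cme.
\end{equation}

\paragraph{Step 3: smoothing.}
Let $h(x)=h_0/m(x)$. For $y=(t,x)\in\Omega$, let $B(y,s)$ be the intersection of $\Omega$ with the open cube of centre $y$ and half-side $sh(x)$. Since $h\leq h_0$ and $\nabla\log h$ is bounded, we can fix $h_0\leq\Delta/20$ so small that $h(x)\leq2h(x')$ whenever $|x-x'|_\infty\leq40h_0$. Each $B(y,10)$ is then a box with sides comparable to $h(x)$. As $h|\nabla W|\leq C$, the density $\lambda\pi$ varies on it by a bounded factor.

Choose a maximal family $(y_i)$ such that the boxes $B(y_i,1/4)$ are disjoint. The boxes $B(y_i,1)$ cover $\Omega$. By comparing volumes, the boxes $B_i=B(y_i,10)$ have bounded overlap. There is thus a smooth partition of unity $(\psi_i)$ on $\Omega$, with $\psi_i$ supported in $B(y_i,2)$ and $|\nabla\psi_i|\leq C/h$. Define
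\[
G=\sum_i\psi_i\,\rho_{B(y_i,2)},
\]
a smooth function with values in $[0,1]$.

By \eqref{eq:necas} and \eqref{eq:moments}, $\int_{B_i}(\rho-\rho_{B_i})^2\leq C\int_{B_i}e^2$. If $B(y_j,2)$ meets $B(y_i,1)$, then it lies in $B_i$ and has comparable volume, so that
\[
|B_i|\,\big(\rho_{B(y_j,2)}-\rho_{B_i}\big)^2\leq C\int_{B_i}e^2.
\]
Since $G-\rho_{B_i}=\sum_j\psi_j(\rho_{B(y_j,2)}-\rho_{B_i})$, we obtain
\[
\int_{B(y_i,1)}\big\{(\rho-G)^2+m^{-2}|\nabla_{t,x}G|^2\big\}\leq C\int_{B_i}e^2.
\]
Insert the weight $\lambda\pi$, sum over $i$, and use \eqref{eq:dissipation} and $\lambda\geq c$. With $\omega=\jx^pm^{-2}$, this gives
\begin{equation}\label{eq:smooth}
\int_0^\Delta\|f_t-G(t,\cdot)\|^2\dd t+\int_\Omega\omega\,|\nabla_{t,x}G|^2\dd\pi\dd t\leq C\diss(f).
\end{equation}

\paragraph{Step 4: a Hardy inequality.}
We claim that, if $R_1$ is large and $H\in C^1(\R^d)$ is bounded and vanishes on $\{|x|\leq R_1\}$, then
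\begin{equation}\label{eq:hardy}
\int\jx^{2\beta-2}\omega H^2\dd\pi\leq C\int\omega|\nabla H|^2\dd\pi.
\end{equation}
Under Assumption~\ref{ass:beta}, both $\operatorname{tr}\nabla^2W$ and $\nabla\log\omega\cdot\nabla W$ are $O(|x|^{\beta-2})$, which is $o(|\nabla W|^2)$. Therefore
\[
-\dive(\pi\omega\nabla W)\geq\tfrac12\pi\omega|\nabla W|^2\qquad\text{for }|x|\geq R_1.
\]
Multiply by $H^2$ and integrate by parts. The boundary terms at infinity vanish because $H$ is bounded. We get $\int\omega|\nabla W|^2H^2\dd\pi\leq4\int\omega|H||\nabla H||\nabla W|\dd\pi$, and the Cauchy--Schwarz inequality gives \eqref{eq:hardy}.

Under Assumption~\ref{ass:alpha}, we have $\omega\pi\asymp|x|^{-d-\alpha-\theta}$ for $|x|\geq1$. The same argument applies, starting from the identity
\[
-\dive\big(x|x|^{-d-\alpha-\theta-2}\big)=(\alpha+\theta+2)|x|^{-d-\alpha-\theta-2}.
\]

\paragraph{Step 5: conclusion.}
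We have $\jx^{2\beta-2}\omega\geq\jx^{-\nu}$. Indeed, $\omega=\jx^{-\theta}$ if $\beta-1\leq\max(1,p)$, and otherwise $\jx^{2\beta-2}\omega=\jx^p$.

Let $\bar G\in[0,1]$ be the mean of $G$ on the cylinder $(0,\Delta)\times\{|x|<2R_1\}$. Let $\phi$ be a smooth cut-off equal to $0$ for $|x|\leq R_1$ and to $1$ for $|x|\geq2R_1$. Apply \eqref{eq:hardy} to $\phi\,(G(t,\cdot)-\bar G)$ for each $t$, and the ordinary Poincar\'e inequality to $G$ on the cylinder. This gives
\[
\int_\Omega\jx^{-\nu}(G-\bar G)^2\dd\pi\dd t\leq C\int_\Omega\omega|\nabla_{t,x}G|^2\dd\pi\dd t.
\]
Combining with \eqref{eq:smooth},
\[
\int_0^\Delta\!\!\int\jx^{-\nu}(f_t-\bar G)^2\dd\mu\dd t\leq C\diss(f).
\]
Split the space at $|x|=r$, and use $|f_t-\bar G|\leq1$ outside. Since $t\mapsto\|f_t-\bar G\|$ is non-increasing,
\[
\Var_\mu(Pf)\leq\frac1\Delta\int_0^\Delta\|f_t-\bar G\|^2\dd t\leq Cr^\nu\diss(f)+\pi(|x|>r).
\]
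Finally, $\Var_\mu(f)=\Var_\mu(Pf)+\diss(f)$, which completes the proof. \qed

\end{document}
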